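# Sharp Limits for Long Run Variance Estimation with Overlapping Clusters and Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately the long run variance can be estimated when observations are linked by overlapping clusters or by a network. First, we find the finite sample minimax rate for every structure in which an observation belongs to a bounded number of clusters, including all unbalanced multiway and dyadic designs. Under weak dependence, consistent estimation is possible if and only if, after a negligible set of observations is deleted, almost all pairs of observations have no common neighbor. Second, for arbitrary dependency graphs, we show that the critical growth exponent of the maximum degree is $1/2$ under weak dependence with sufficiently many moments. Third, we find the minimax rate on every network when the observations are polynomials of bounded degree in independent local shocks. The usual robust variance estimator attains all of the upper bounds.

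**Key words.** Long Run Variance; Minimax Rate; Multiway Clustering; Dependency Graph; Consistent Estimability

## 1. Introduction

A standard error rests on a statement about which observations are independent. For disjoint clusters, it is known how strong that statement has to be. Kojevnikov and Song (2023) showed that the long run variance is consistently estimable precisely when the squared cluster shares sum to $o(1)$, the condition that Hansen and Lee (2019) had identified for the law of large numbers. In many applications, however, clusters overlap. A wage belongs to both a worker and a firm, and an outcome on a network responds to the shocks of all its neighbors.

Most results for such data give sufficient conditions. Cameron, Gelbach and Miller (2011) proposed the multiway cluster-robust estimator. Davezies, D'Haultfœuille and Guyonvarch (2021) and Chiang and Sasaki (2023) studied inference for exchangeable arrays, Tabord-Meehan (2019) for dyadic data, and Kojevnikov, Marmer and Song (2021) for networks. Yap (2024) allowed heterogeneous two-way clusters. When the long run variance is bounded, his conditions require the average observation to have a bounded number of neighbors.

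For a dependency graph with maximum degree $d_{mx}$ and average degree $d_{av}$, Kojevnikov and Song (2023, Corollary 4.2) proved that estimation is possible if $d_{mx}^2d_{av}=o(n)$, and impossible if a clique holds a fixed share of the sample. They left the general case open. Large cliques are not the only obstacle. Menzel (2021, Proposition 4.1) showed that the distribution of the mean of a complete two-way array cannot be estimated uniformly, although its clusters may have only $\sqrt n$ members.

Our first result covers all structures in which each observation lies in a bounded number of clusters. Write $n_c$ for the size of cluster $c$ and $n_{ce}$ for the size of $c\cap e$. If sums of observations grow like the square root of the number of terms, the minimax rate is

$$
\frac1n\Big\{\sum_e\Big(\sum_c\sqrt{n_{ce}\,n_c}\Big)^2\Big\}^{1/2}.
$$

No exchangeability, balance or latent factor structure is assumed, and a similar formula holds under stronger dependence. The rate vanishes exactly when almost no pairs of observations have a common neighbor, once $o(n)$ observations are discarded. A large cluster and a complete array are two ways of violating this one condition.

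Our other two results allow unbounded overlap. For an arbitrary dependency graph and weakly dependent data, the usual estimator is consistent when $d_{mx}=o(n^{2/5})$ under four moments. The exponent rises to $1/2$ with the number of moments, and no estimator can go beyond $1/2$. When the data are polynomials of bounded degree in independent local shocks, we obtain the minimax rate network by network. In that model, if cliques have size $o(\sqrt n)$, the condition $d_{av}=o(n)$ is necessary and sufficient.

The lower bounds build on two earlier ideas: the Gaussian covariance perturbation of Kojevnikov and Song, and Menzel's undetectable shift of one factor in a product. Our contribution is to adapt them to an arbitrary design and to prove matching upper bounds. That random thinning of an array can restore normality is known from Janson (1984) and Menzel (2021). Hounyo, Lin, Song and Wang (2026) exploit this to construct exact confidence intervals from a complete array. Park and Kwon (2026) derive minimax rates for weighted covariances on graphs of bounded degree, where the difficulty comes from unknown heterogeneous means. Here the mean is common and the difficulty comes from the graph.

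Section 2 describes the model. Section 3 treats bounded overlap and Section 4 general networks. Section 5 gives examples, and Section 6 concludes. All proofs are in the appendix.

## 2. Dependence with Overlapping Clusters

We observe $X=(X_1,\dots,X_n)^\top$, whose entries have a common unknown mean $\mu$. The parameter of interest is

$$
\sigma_{LR}^2=\operatorname{Var}\Big(n^{-1/2}\sum_{i=1}^nX_i\Big).
$$

A ***cluster structure*** $\mathcal C_n$ is a known finite family of nonempty sets covering $\{1,\dots,n\}$. Its ***overlap*** is the largest number of clusters that contain one observation. For $c,e\in\mathcal C_n$, let $n_c=|c|$ and $n_{ce}=|c\cap e|$. Sums over pairs of clusters always include $c=e$.

Let $A_{ij}=1$ if $i$ and $j$ share a cluster and $A_{ij}=0$ otherwise, so that $A_{ii}=1$. The off-diagonal entries define a graph $G_n$. Every graph arises in this way, by taking its cliques as clusters. Put

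$$
D=d_{mx}+1,\qquad \rho_n=\frac{\|A\|_F^2}{n^2}=\frac{d_{av}+1}{n}.
$$

We call $G_n$ a ***dependency graph*** for $X$ if $(X_i)_{i\in J}$ and $(X_j)_{j\in J'}$ are independent whenever $A$ vanishes on $J\times J'$.

Fix an even integer $q\ge4$. For $H\in[1/2,1]$, let $\mathcal P_n(H)$ consist of all distributions with a common mean and dependency graph $G_n$ such that

$$
\Big\|\sum_{i\in J}(X_i-\mu)\Big\|_q\le|J|^H\quad\text{for all }J\subset\{1,\dots,n\}.\tag{2.1}
$$

A constant on the right side would only change the unit of measurement. For $H=1$, (2.1) is just a bound on marginal moments. We refer to $H=1/2$ as ***weak dependence***. Up to scale, this case contains the local-to-independence Gaussian models of Kojevnikov and Song and the product model of Menzel.

The estimator used throughout is

$$
\hat\sigma^2=\frac1n\sum_{i,j}A_{ij}(X_i-\bar X)(X_j-\bar X).
$$

For multiway clustering it is that of Cameron, Gelbach and Miller (2011). Constants implicit in $\lesssim$ and $\asymp$ depend only on $q$ and on the fixed numbers $k,\ell,K$ introduced below. They never depend on $n$ or otherwise on $\mathcal C_n$.

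**Definition 2.1.** We say that $r_n$ is a ***lower bound*** in a model $\mathcal P$ if, for some constant $\delta>0$, every possibly randomized estimator $T$ satisfies

$$
\sup_{P\in\mathcal P}P\{|T-\sigma_{LR}^2|\ge\delta r_n\}\ge0.15 .
$$

If in addition $\sup_{P\in\mathcal P}\mathbf E|\hat\sigma^2-\sigma_{LR}^2|\lesssim r_n$, we say that $r_n$ is the ***minimax rate, attained by*** $\hat\sigma^2$.

A parameter is ***consistently estimable*** if some estimator is consistent along every sequence of distributions in the model. When $r_n$ is the minimax rate, $\sigma_{LR}^2$ is consistently estimable if and only if $r_n\to0$.

## 3. Consistent Estimation of Variance with Bounded Overlap

### 3.1. The Minimax Rate

**Theorem 3.1.** *Suppose that $\mathcal C_n$ has overlap at most $k$, and let $H\in[1/2,1]$. Then the minimax rate in $\mathcal P_n(H)$, attained by $\hat\sigma^2$, is*

$$
R_n(H)=\frac1n\Big\{\sum_{e\in\mathcal C_n}\Big(\sum_{c\in\mathcal C_n}n_{ce}^H\,n_c^H\Big)^2\Big\}^{1/2}.
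$$

The estimator does not use $H$, so it is rate optimal for all strengths of dependence at once.

The hardest distributions have the form

$$
X_i\propto\sum_{c\ni i}\alpha_c\Big(n_c^{H-1}+\sum_{e\ni i}n_{ce}^{H-1}\gamma_e\Big),
$$

with independent normal shocks $\alpha_c$ and $\gamma_e$. The shock $\gamma_e$ changes how strongly the members of $e$ load on their other clusters. Moving the mean of $\gamma$ by a unit vector cannot be detected reliably, and it leaves $\mu$ unchanged. In the worst direction it changes $\sigma_{LR}^2$ by a multiple of $R_n(H)$.

For disjoint clusters, $R_n(1/2)^2=\sum_c(n_c/n)^2$. Thus the quantity in the condition of Kojevnikov and Song (2023, Theorem 4.1) is the squared minimax rate. Weak dependence matters for this conclusion: under marginal moment bounds alone, the condition becomes $\sum_cn_c^4=o(n^2)$.

More generally, $n^2R_n(1)^2$ lies between $\mathbf 1^\top A^3\mathbf 1$ and $k^3\mathbf 1^\top A^3\mathbf 1$. For $H=1$, the exact version of the sufficient condition $d_{mx}^2d_{av}=o(n)$ is therefore that $G_n$ has $o(n^2)$ walks of length three.

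### 3.2. A Necessary and Sufficient Condition

Call $l$ a ***common neighbor*** of $i$ and $j$ if $A_{il}=A_{jl}=1$.

**Theorem 3.2.** *Suppose that the overlap is at most $k$ for all $n$. The following are equivalent.*

*(i) $\sigma_{LR}^2$ is consistently estimable in $\mathcal P_n(1/2)$.*

*(ii) $\sum_{c,e}\sqrt{n_c\,n_{ce}\,n_e}=o(n^{3/2})$.*

*(iii) There are sets $W_n$ of $o(n)$ observations such that only $o(n^2)$ pairs $(i,j)$ have a common neighbor outside $W_n$.*

Gaussian experiments do not reveal this condition. Among Gaussian vectors with dependency graph $G_n$ and covariance matrix at most $I_n$, the minimax rate is $\sqrt{\rho_n}$; see the end of the proof of Theorem 4.2. There it is enough that almost all pairs be nonadjacent.

The same condition decides whether the sampling distribution of the mean can be estimated, by a bootstrap or otherwise.

**Corollary 3.1.** *Suppose that the overlap is at most $k$ and $q\ge k+1$. Fix $0<\epsilon\le(3kq)^{-2}$, and consider the distributions in $\mathcal P_n(1/2)$ with $\sigma_{LR}^2\ge\epsilon$. The distribution function of $\sqrt n(\bar X-\mu)$ is consistently estimable in supremum norm if and only if the conditions of Theorem 3.2 hold. In that case $\sqrt n(\bar X-\mu)/\hat\sigma\to_d\mathcal N(0,1)$ along every sequence of such distributions.*

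## 4. Consistent Estimation of Variance on General Networks

### 4.1. Arbitrary Dependency Graphs

We now remove the restriction on overlap.

**Theorem 4.1.** *(i) For every graph $G_n$,*

$$
\sup_{P\in\mathcal P_n(1/2)}\mathbf E|\hat\sigma^2-\sigma_{LR}^2|\lesssim\frac{D^{1+1/(2q-4)}}{\sqrt n}.
$$

*(ii) For every positive integer $D_0\le\sqrt n$, there is a graph with $D\le D_0$ for which $D_0/\sqrt n$ is a lower bound in $\mathcal P_n(1/2)$.*

By (i), the condition $d_{mx}=o(n^{(q-2)/(2q-3)})$ guarantees consistency. The exponent is $2/5$ for $q=4$ and $4/9$ for $q=6$, and it tends to $1/2$. By (ii), a degree of order $\sqrt n$ can make estimation impossible for any $q$. For comparison, on regular graphs the condition $d_{mx}^2d_{av}=o(n)$ corresponds to the exponent $1/3$. Theorem 3.1 shows that $1/3$ cannot be improved under marginal moment bounds alone.

The main difficulty in (i) is the contribution of cliques of four observations to the variance of $\hat\sigma^2$. We show that the contributions of cliques of sizes $2,4,6,\dots$ form an approximately log-convex sequence. A crude bound at size $q$ then gives a nearly sharp bound at size four. Using high-order information in this way is in the spirit of Janson (1988).

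### 4.2. Networks Driven by Independent Shocks

Dependency graphs often arise because outcomes share primitive shocks. Fix an integer $\ell\ge2$ and a constant $K\ge3$. Let $(\xi_s)$ be any finite collection of independent variables with mean zero, variance one and $\mathbf E\xi_s^4\le K$. Each shock $s$ is attached to a cluster $c(s)$ and affects only its members. Let $\mathcal Q_n$ consist of the distributions of all vectors

$$
X=\mu\mathbf 1+\sum_{1\le|U|\le\ell}\beta_U\prod_{s\in U}\xi_s\qquad\text{with}\qquad\operatorname{Var}(X)\preceq I_n,
$$

where $\beta_U\in\mathbf R^n$ vanishes outside $\bigcap_{s\in U}c(s)$. The shocks are unobserved. Their number, laws and coefficients are unknown, and an observation may depend on arbitrarily many of them.

An ***embedded two-way design*** is an array $\pi_{ice}\ge0$ that vanishes unless $i\in c\cap e$ and satisfies $\sum_{c,e}\pi_{ice}=1/n$ for each $i$. It assigns to each observation, possibly at random, one of its clusters as a row and one as a column. Put $p_{ce}=\sum_i\pi_{ice}$ and $p_c=\sum_ep_{ce}$, and define

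$$
R_n^*=\max_\pi\Big\{\sum_e\Big(\sum_c\sqrt{p_{ce}\,p_c}\Big)^2\Big\}^{1/2}.
$$

**Theorem 4.2.** *For every cluster structure, the minimax rate in $\mathcal Q_n$, attained by $\hat\sigma^2$, is $\sqrt{\rho_n}+R_n^*$. This quantity is also a lower bound in $\mathcal P_n(1/2)$.*

A network thus matters only through its density and through the hardest two-way design that it contains. Interactions of order three up to $\ell$ create no further obstacle.

**Corollary 4.1.** *Let $n_C=\max_cn_c$. Then $R_n^*\le n_C/\sqrt n$. Hence, if $n_C=o(\sqrt n)$, the long run variance is consistently estimable in $\mathcal Q_n$ if and only if $d_{av}=o(n)$.*

The maximum degree plays no role here. The threshold for $n_C$ is sharp, since a complete $\sqrt n\times\sqrt n$ array has $R_n^*\ge1$. Theorem 4.2 also shows that $d_{av}=o(n)$ is necessary in $\mathcal P_n(1/2)$ for every graph, even one without triangles.

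## 5. Implications

### 5.1. Two-Way Clustered and Dyadic Data

Consider an array with $g$ equally large rows and $h$ equally large columns, whose occupied cells are equally large. Let $f$ be the fraction of cells that are occupied. Since $f\ge\max\{1/g,1/h\}$, Theorem 3.1 gives

$$
R_n(1/2)\asymp\sqrt{1/g+1/h+f}\asymp\sqrt f,
$$

however the occupied cells are arranged. Many rows and columns are therefore not enough for uniform consistency under weak dependence. The array must also be mostly empty.

In an unbalanced design, even that is not enough. A complete subarray with one observation per cell that holds a fixed share of the sample violates condition (ii) of Theorem 3.2.

For dyadic observations on the edges of a $\Delta$-regular network with $m$ agents, the rate is $\sqrt{\Delta/m}$. Consistent estimation is possible exactly when the density of that network vanishes.

### 5.2. Spillovers on a Network

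Suppose that each outcome depends on the shocks of a unit and of its neighbors in a social network of maximum degree $\Delta\ge1$, as in $\mathcal Q_n$. The clusters are the closed neighborhoods, so $n_C\le\Delta+1$ and $D\le\Delta^2+1$. By Theorem 4.2 and Corollary 4.1, the error of $\hat\sigma^2$ is $O_P(\Delta/\sqrt n)$.

If the average two-step neighborhood has order $\Delta^2$ members, this is the minimax rate, and $\Delta=o(\sqrt n)$ is necessary and sufficient. On the same networks, $d_{mx}^2d_{av}=o(n)$ would require $\Delta=o(n^{1/6})$.

## 6. Conclusion

We have found the minimax rate for the long run variance for all cluster structures with bounded overlap, and for all networks driven by low-order interactions of independent shocks. Under weak dependence, the obstacles in these models are a dense dependency graph and an embedded array whose rows and columns cross too often.

For dependency graphs with neither bounded overlap nor a shock representation, we have identified the critical degree exponent but not a graph-by-graph criterion. The two bounds in Theorem 4.1 also differ by the factor $D^{1/(2q-4)}$. These questions, and their counterparts for Markov graphs, are not settled here.

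## 7. Appendix: Mathematical Proofs

### 7.1. Preliminary Results

We use two standard moment inequalities.

* A polynomial $f$ of degree at most two in Gaussian variables satisfies $\|f\|_q\le(q-1)\|f\|_2$ (Janson, 1997, Chapter 5).
* A multilinear polynomial $f$ of degree at most $\ell$ in shocks as in Section 4.2 satisfies $\|f\|_4\le C_0\|f\|_2$, where $C_0$ depends only on $\ell$ and $K$ (Mossel, O'Donnell and Oleszkiewicz, 2010, Section 3).

The first two lemmas concern a weighted version of our setting. Each index $i$ in a finite set carries a mass $m_i\ge0$, a set $L_i$ of between one and $k$ labels, and a centered variable $Y_i$. The matrix $A_{ij}=1\{L_i\cap L_j\ne\emptyset\}$ defines a dependency graph for $Y$, and

$$
\Big\|\sum_{i\in J}Y_i\Big\|_q\le\Big(\sum_{i\in J}m_i\Big)^H\quad\text{for all }J .
$$

For a set $T$ of labels, define

$$
S(T)=\sum_{i:T\subset L_i}Y_i,\qquad w(T)=\Big(\sum_{i:T\subset L_i}m_i\Big)^H .
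$$

Let $\Psi=\sum_e\big(\sum_cw(\{c,e\})w(\{c\})\big)^2$, where $c$ and $e$ range over labels. Inclusion–exclusion gives

$$
A_{ij}=\sum_{T\ne\emptyset}(-1)^{|T|+1}1\{T\subset L_i\}1\{T\subset L_j\}.\tag{7.1}
$$

**Lemma 7.1.** *For all sets of labels $U$ and $U'$,*

$$
\sum_Tw(U\cup T)\,w(U'\cup T)\le2^kw(U)\,w(U').\tag{7.2}
$$

*Furthermore,*

$$
\sum_{T\ne\emptyset}\Big(\sum_{T'\ne\emptyset}w(T\cup T')\,w(T')\Big)^2\le8^k\Psi,\tag{7.3}
$$

*and $\operatorname{Var}(Y^\top AY)\le15\cdot64^k\,\Psi$.*

**Proof:** Each $L_i$ has at most $2^k$ subsets, so $\sum_Tw(U\cup T)^{1/H}\le2^kw(U)^{1/H}$. Since $1/H\le2$ and $w(U\cup T)\le w(U)$, we get $\sum_Tw(U\cup T)^2\le2^kw(U)^2$. The Cauchy–Schwarz inequality yields (7.2).

Every nonempty $T'$ has the form $\{c\}\cup T''$. By (7.2), the inner sum in (7.3) is therefore at most $2^k\sum_cw(T\cup\{c\})w(\{c\})$. Writing $T=\{e\}\cup T''$ in turn, we bound the left side of (7.3) by

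$$
4^k\sum_e\sum_{c,c'}w(\{c\})w(\{c'\})\sum_{T''}w(\{c,e\}\cup T'')\,w(\{c',e\}\cup T'')\le8^k\Psi .
$$

For the last claim, write

$$
\operatorname{Var}(Y^\top AY)=\sum_{i_1,\dots,i_4}A_{i_1i_2}A_{i_3i_4}\operatorname{Cov}(Y_{i_1}Y_{i_2},Y_{i_3}Y_{i_4}).
$$

The covariance is zero unless $A_{i_ui_v}=1$ for some $uv\in\{13,14,23,24\}$. We may thus multiply each term by

$$
\sum_{\emptyset\ne F\subset\{13,14,23,24\}}(-1)^{|F|+1}\prod_{uv\in F}A_{i_ui_v}.
$$

Fix one of the 15 sets $F$. Expand each factor of $A$ by (7.1), which attaches a nonempty set $T_{uv}$ to each edge in $\{12,34\}\cup F$. Let $U_u$ be the union of the sets on the edges at $u$. Summing over $i_1,\dots,i_4$ gives $\pm\operatorname{Cov}(S(U_1)S(U_2),S(U_3)S(U_4))$, whose absolute value is at most $\prod_uw(U_u)$.

Now sum this product over the sets $T_{uv}$. By (7.2), summing over the set on one edge deletes that edge at the cost of a factor $2^k$. Delete all edges of $F$ but one, at a cost of at most $8^k$. What remains is a path with three edges, and its sum is the left side of (7.3). $\blacksquare$

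The next lemma adapts the characteristic function method of Tikhomirov (1980).

**Lemma 7.2.** *Suppose that $H=1/2$, $q\ge k+1$ and $\sum_im_i\le1$. Let $S=\sum_iY_i$ and $\sigma^2=\operatorname{Var}(S)$. Then $|\mathbf Ee^{\mathrm itS}-e^{-\sigma^2t^2/2}|\le C(k,t)\sqrt\Psi$ for every real $t$.*

**Proof:** Define

$$
S^{-T}=\sum_{j:L_j\cap T=\emptyset}Y_j,\qquad\delta_T=\sum_{T'\subset T}(-1)^{|T'|}\exp(\mathrm itS^{-T'}).
$$

By Möbius inversion, $\exp(\mathrm itS^{-L_j})=\sum_{T\subset L_j}(-1)^{|T|}\delta_T$. The left side is independent of $Y_j$. Multiplying by $Y_j$, taking expectations and summing over $j$, we obtain

$$
\mathbf E[Se^{\mathrm itS}]=\sum_{1\le|T|\le k}(-1)^{|T|+1}\mathbf E[S(T)\delta_T].\tag{7.4}
$$

Fix $T$. For $V\subset T$, let $Z_V=\sum_{j:L_j\cap T=V}Y_j$ and $u_V=e^{\mathrm itZ_V}-1$. Then $Z_T=S(T)$ and $\|Z_V\|_q\le w(V)$. Expanding the products of the factors $1+u_V$ gives

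$$
\delta_T=e^{\mathrm itZ_\emptyset}\sum_{\mathcal V}\prod_{V\in\mathcal V}u_V,
$$

where $\mathcal V$ ranges over the families of nonempty subsets of $T$ with union $T$.

The term $\mathcal V=\{T\}$ differs from $\mathrm itS(T)e^{\mathrm itS}$ by at most $2t^2|Z_T|\sum_{V\ne\emptyset}|Z_V|$. Every other family has a subfamily with union $T$ and with $r$ members, where $2\le r\le\max\{k,2\}$. Use $|u_V|\le|tZ_V|$ on that subfamily and $|u_V|\le2$ elsewhere.

By Hölder's inequality, replacing $\delta_T$ with $\mathrm itS(T)e^{\mathrm itS}$ in (7.4) causes an error of at most a constant times

$$
\sum_{r=2}^{\max\{k,2\}}|t|^r\sum_{V_1,\dots,V_r\ne\emptyset}w(V_1\cup\dots\cup V_r)\prod_{l=1}^rw(V_l).
$$

Sum out $V_r,\dots,V_3$ using (7.2) with $U'=\emptyset$ and $w(\emptyset)\le1$. The remaining sum over $V_1,V_2$ is at most $4^k\sqrt\Psi$, by Cauchy–Schwarz, (7.3) and $\sum_Vw(V)^2\le2^k$.

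After the replacement, (7.1) turns the right side of (7.4) into $\mathrm it\,\mathbf E[e^{\mathrm itS}Y^\top AY]$. Since $\mathbf E[Y^\top AY]=\sigma^2$, Lemma 7.1 shows that $\varphi(t)=\mathbf Ee^{\mathrm itS}$ satisfies

$$
|\varphi'(t)+\sigma^2t\varphi(t)|\lesssim(1+|t|)^{k+1}\sqrt\Psi .
$$

Integrating the derivative of $e^{\sigma^2t^2/2}\varphi(t)$ completes the proof. $\blacksquare$

We return to the original observations. Let $\alpha\sim\mathcal N(0,I)$ and $\gamma\sim\mathcal N(\pm h,I)$ be independent vectors indexed by $\mathcal C_n$, with $\|h\|=1$. Given coefficients $a_{ic}$ and $b_{ice}$, let $P_\pm$ be the law of

$$
X_i=\sum_{c\ni i}a_{ic}\alpha_c+\sum_{c\ni i}\sum_{e\ni i}b_{ice}\alpha_c\gamma_e,\qquad i=1,\dots,n .
$$

For $x\in\mathbf R^n$, define the vector $a_x$ and the matrix $B_x$ by $x^\top X=\alpha^\top(a_x+B_x\gamma)$.

**Lemma 7.3.** *Both laws have mean zero and dependency graph $G_n$, and*

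$$
\|B_x\|_F^2\le\operatorname{Var}(x^\top X)\le2\|a_x\|^2+3\|B_x\|_F^2 .
$$

*The two error probabilities of any test between $P_+$ and $P_-$ sum to more than $0.3$. For a suitable $h$, the long run variances differ by $4\|B_{\mathbf 1}^\top a_{\mathbf 1}\|/n$, and this difference is a lower bound in any model containing both laws.*

**Proof:** The mean is zero because $\alpha$ is centered and independent of $\gamma$. Sets of observations that share no cluster use disjoint sets of shocks. Conditioning on $\gamma$ gives

$$
\operatorname{Var}(x^\top X)=\|a_x\pm B_xh\|^2+\|B_x\|_F^2 .
$$

This implies the variance bounds. It also gives the stated difference when $h$ is proportional to $B_{\mathbf 1}^\top a_{\mathbf 1}$.

Even when $(\alpha,\gamma)$ is observed, the smallest sum of error probabilities is $2\Phi(-1)>0.3$. Apply this to the test that selects the long run variance nearest to a given estimator. Under one of the two laws, the estimator errs by at least half the difference with probability at least $0.15$. $\blacksquare$

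**Lemma 7.4.** *Let $Y=X-\mu\mathbf 1$. If $\operatorname{Var}(\sum_{i\in J}Y_i)\le V$ for all $J$, then $\mathbf E|n\hat\sigma^2-Y^\top AY|\le3DV/n$. If $\operatorname{Var}(Y)\preceq I_n$, the same expectation is at most $3\|A\|_F$.*

**Proof:** With $d=A\mathbf 1$, the difference equals $-2\bar Yd^\top Y+\bar Y^2\mathbf 1^\top d$.

In the first case, $\|\bar Y\|_2\le\sqrt V/n$ and $\mathbf 1^\top d\le nD$. Also $\|d^\top Y\|_2\le D\sqrt V$, because $d$ is a sum of $D$ indicator vectors.

In the second case, $\|\bar Y\|_2\le n^{-1/2}$, $\mathbf 1^\top d\le n\|A\|_F$ and $\|d^\top Y\|_2\le\|d\|\le\sqrt n\|A\|_F$. Cauchy–Schwarz gives both claims. $\blacksquare$

Below, $Y=X-\mu\mathbf 1$. We use repeatedly that $\mathbf E[Y^\top AY]=n\sigma_{LR}^2$.

### 7.2. Cluster Structures with Bounded Overlap

**Proof of Theorem 3.1:** Apply Lemma 7.1 with $m_i=1$ and $L_i=\{c:i\in c\}$. Then $\Psi=n^2R_n(H)^2$, so $\mathbf E|Y^\top AY/n-\sigma_{LR}^2|\lesssim R_n(H)$.

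To account for the centering, recall that $n_C=\max_cn_c$. By (7.1) and (7.2), for every $J$,

$$
\operatorname{Var}\Big(\sum_{i\in J}Y_i\Big)\le\sum_{T\ne\emptyset}w(T)^2\le2^k\sum_cn_c^{2H}\le k2^k\,n\,n_C^{2H-1}.
$$

Since $D\le kn_C$, Lemma 7.4 gives $\mathbf E|n\hat\sigma^2-Y^\top AY|\lesssim n_C^{2H}\le nR_n(H)$. This proves the upper bound.

For the lower bound, use Lemma 7.3 with

$$
a_{ic}=\kappa n_c^{H-1},\qquad b_{ice}=\kappa n_{ce}^{H-1},\qquad\kappa=(3kq)^{-1}.
$$

If $x$ is the indicator of $J$, the entries of $a_x$ and $B_x$ are at most $\kappa|J\cap c|^H$ and $\kappa|J\cap c\cap e|^H$. Hence $\|a_x\|^2\le\kappa^2k|J|^{2H}$ and $\|B_x\|_F^2\le\kappa^2k^2|J|^{2H}$. The Gaussian moment inequality gives

$$
\|x^\top X\|_q\le(q-1)\sqrt5\,\kappa k|J|^H\le|J|^H,
$$

so $P_\pm\in\mathcal P_n(H)$. Finally, $\|B_{\mathbf 1}^\top a_{\mathbf 1}\|=\kappa^2nR_n(H)$. $\blacksquare$

**Proof of Theorem 3.2:** Let $y_e=\sum_c\sqrt{n_{ce}n_c}$ and $b_n=n^{-3/2}\sum_e\sqrt{n_e}\,y_e$. Then $R_n(1/2)=\|y\|/n$, and (ii) says that $b_n\to0$. Cauchy–Schwarz gives $b_n\le\sqrt k\,R_n(1/2)$ and $y_e\le k\sqrt{n\,n_e}$. The latter implies $R_n(1/2)^2\le kb_n$. By Theorem 3.1, (i) and (ii) are equivalent.

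Suppose that (ii) holds. Call $(c,e)$ light if $n_{ce}\le n_cn_e/n$, and let $W_n$ be the union of $c\cap e$ over the light pairs. Then

$$
|W_n|\le\sum_{\text{light}}n_{ce}\le nb_n .
$$

If $i$ and $j$ have a common neighbor outside $W_n$, then $(i,j)\in c\times e$ for a pair that is not light. The number of such $(i,j)$ is at most

$$
\sum_{\text{not light}}n_cn_e\le\sum_{c,e}\sqrt{n\,n_{ce}n_cn_e}=n^2b_n .
$$

This proves (iii).

Conversely, let $M_n$ be the number of pairs with a common neighbor outside $W_n$. Over the pairs $(c,e)$ with $c\cap e\subset W_n$, we have $\sum n_{ce}\le k^2|W_n|$ and $\sum n_cn_e\le k^2n^2$. Over the other pairs, we have $\sum n_{ce}\le k^2n$ and $\sum n_cn_e\le k^2M_n$. Cauchy–Schwarz on each group yields

$$
b_n\le k^2\Big(\sqrt{|W_n|/n}+\sqrt{M_n}/n\Big).
$$

Hence (iii) implies (ii). $\blacksquare$

**Proof of Corollary 3.1:** Suppose that $R_n(1/2)\to0$. Apply Lemma 7.2 to $Y_i/\sqrt n$ with $m_i=1/n$, for which $\sqrt\Psi=R_n(1/2)$. Since $\sigma_{LR}^2\in[\epsilon,1]$, a subsequence argument gives $\sqrt n(\bar X-\mu)/\sigma_{LR}\to_d\mathcal N(0,1)$. Theorem 3.1 gives $\hat\sigma^2/\sigma_{LR}^2\to_p1$. Thus the $t$-statistic is asymptotically standard normal, and $\Phi(\cdot/\hat\sigma)$ is consistent in supremum norm by Pólya's theorem.

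Otherwise, take $P_\pm$ from the proof of Theorem 3.1. Both satisfy $\sigma_{LR}^2\ge\|B_{\mathbf 1}\|_F^2/n\ge\kappa^2\ge\epsilon$, and their long run variances stay apart along a subsequence. The fourth moments of $\sqrt n\bar X$ are bounded. Along a further subsequence, its two laws therefore converge to limits with different variances. These limits differ at a common continuity point. A consistent estimator of the distribution function would then give a consistent test between $P_+$ and $P_-$, contradicting Lemma 7.3. $\blacksquare$

### 7.3. General Networks

**Proof of Theorem 4.1:** (i) For a graph $\Gamma$ on $\{1,\dots,r\}$, let $\operatorname{Hom}(\Gamma)$ be the set of tuples $(i_1,\dots,i_r)$ with $A_{i_ui_v}=1$ for every edge $uv$. If $\Gamma$ is connected, $|\operatorname{Hom}(\Gamma)|\le nD^{r-1}$. Write $Y_{\mathbf i}=\prod_uY_{i_u}$, let $\mathsf K_r$ be the complete graph, and put

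$$
Q_r=\sum_{\mathbf i\in\operatorname{Hom}(\mathsf K_r)}Y_{\mathbf i}.
$$

In particular, $Q_2=Y^\top AY$.

*Step 1.* Let $\Gamma$ be connected but not complete, with $r\le q$ vertices. Let $Y^{(1)},\dots,Y^{(r)}$ each have the law of $Y$, with any joint distribution. We claim that

$$
\mathbf E\Big|\sum_{\mathbf i\in\operatorname{Hom}(\Gamma)}\prod_uY^{(u)}_{i_u}\Big|\le nD^{r-2}.\tag{7.5}
$$

Choose $u$ and $v$ at maximal distance in $\Gamma$. They are not adjacent. The graph $\Gamma-u$ is connected, since no shortest path from $v$ to another vertex passes through $u$. Likewise, $\Gamma-v$ is connected.

Fix the other indices $z\in\operatorname{Hom}(\Gamma-u-v)$. Then $(i_u,i_v)$ ranges over a product set $J_u(z)\times J_v(z)$. By Hölder's inequality, (2.1) and Cauchy–Schwarz, the left side of (7.5) is at most

$$
\sum_z\sqrt{|J_u(z)|\,|J_v(z)|}\le\sqrt{|\operatorname{Hom}(\Gamma-v)|\,|\operatorname{Hom}(\Gamma-u)|}\le nD^{r-2}.
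$$

*Step 2.* For $a,b\ge1$ with $r=a+b\le q$, we claim that

$$
\big|\operatorname{Cov}(Q_a,Q_b)-(-1)^{ab+1}\mathbf EQ_r\big|\lesssim nD^{r-2}.\tag{7.6}
$$

Let $Y'$ be an independent copy of $Y$. The covariance is the sum of $\mathbf E[Y_{\mathbf i}Y_{\mathbf j}]-\mathbf E[Y_{\mathbf i}Y'_{\mathbf j}]$ over $\mathbf i\in\operatorname{Hom}(\mathsf K_a)$ and $\mathbf j\in\operatorname{Hom}(\mathsf K_b)$. A term vanishes if $A_{i_uj_v}=0$ for all $u,v$. As in Lemma 7.1, insert the inclusion–exclusion sum over nonempty sets $F$ of the $ab$ possible cross edges. Each proper subset $F$ produces a connected graph that is not complete, to which (7.5) applies. The full set contributes

$$
(-1)^{ab+1}\Big(\mathbf EQ_r-\sum_{\mathbf i\in\operatorname{Hom}(\mathsf K_a)}g(\mathbf i)\,\mathbf EY_{\mathbf i}\Big),\qquad g(\mathbf i)=\sum_{\mathbf j:(\mathbf i,\mathbf j)\in\operatorname{Hom}(\mathsf K_r)}\mathbf EY_{\mathbf j}.
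$$

The sum over $\mathbf i$ is zero if $a=1$, so let $a\ge2$. Fixing $j_1,\dots,j_{b-1}$ and applying (2.1) to the sum over $j_b$ gives $|g|\le D^{b-1/2}$.

There are at most $nD^{a-2}$ choices of $i_1,\dots,i_{a-1}$. For each choice, $i_a$ ranges over at most $D$ values, and

$$
\Big\|\sum_{i_a}g(\mathbf i)Y_{i_a}\Big\|_q\le2\sqrt D\,\max|g|\le2D^b .
$$

Here we used that a vector with entries in $[-1,1]$ is a convex combination of sign vectors, each of which is a difference of two indicators. By Hölder's inequality, the sum over $\mathbf i$ is at most $2nD^{r-2}$ in absolute value. This proves (7.6).

*Step 3.* Let $p=q/2$ and define

$$
x_a=1+\frac{|\mathbf EQ_{2a}|}{nD^{2a-2}},\qquad a=1,\dots,p .
$$

Since $\mathbf EQ_2=n\sigma_{LR}^2\le n$, we have $1\le x_1\le2$. Applying (2.1) to the last index of $Q_{2p}$ gives $x_p\le1+\sqrt D$. By (7.6), $\operatorname{Var}(Q_a)\lesssim nD^{2a-2}x_a$.

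For $2\le a\le p-1$, apply (7.6) and Cauchy–Schwarz to $\operatorname{Cov}(Q_{a-1},Q_{a+1})$. The result is

$$
x_a^2\lesssim x_{a-1}x_{a+1}.
$$

By induction, $x_2/x_1\lesssim x_{a+1}/x_a$ for every $a<p$. Multiplying these inequalities gives $(x_2/x_1)^{p-1}\lesssim x_p/x_1$, and so $x_2\lesssim D^{1/(q-2)}$. Therefore

$$
\operatorname{Var}(Y^\top AY)\lesssim nD^{2+1/(q-2)} .
$$

Lemma 7.4 with $V=n$ completes the proof of (i).

(ii) Let $m=\lceil D_0/2\rceil$. Form $\lfloor n/m^2\rfloor\ge n/(2m^2)$ disjoint $m\times m$ arrays, with rows and columns as clusters, and make the other observations singletons. Then $D=2m-1\le D_0$. Each of the $2m$ clusters $e$ of an array has $\sum_c\sqrt{n_{ce}n_c}\ge m^{3/2}$. Hence $R_n(1/2)\ge m/\sqrt n$, and Theorem 3.1 applies with $k=2$. $\blacksquare$

**Proof of Theorem 4.2:** *Upper bound.* Write $\xi^U=\prod_{s\in U}\xi_s$ and $z_U=\mathbf 1^\top\beta_U$. The monomials are orthonormal, so $\Sigma=\operatorname{Var}(X)=\sum_U\beta_U\beta_U^\top$. If $U$ and $V$ intersect, then $\beta_U$ and $\beta_V$ are supported on a common cluster, and $\beta_U^\top A\beta_V=z_Uz_V$. Therefore

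$$
Y^\top AY=\sum_{U\cap V=\emptyset}(\beta_U^\top A\beta_V)\,\xi^{U\cup V}+\sum_{U\cap V\ne\emptyset}z_Uz_V\,\xi^U\xi^V .\tag{7.7}
$$

A monomial occurs at most $4^\ell$ times in the first sum. The variance of that sum is thus at most

$$
4^\ell\sum_{U,V}(\beta_U^\top A\beta_V)^2=4^\ell\operatorname{tr}(A\Sigma A\Sigma)\le4^\ell n^2\rho_n .
$$

For the second sum, apply Lemma 7.1, with $q=4$ and $H=1/2$, to the variables $z_U\xi^U/C_0$. The index $U$ has label set $U$ and mass $z_U^2$. The variance of the second sum is then at most a constant times

$$
\Psi=\sum_t\Big(\sum_s\sqrt{m_{st}m_{ss}}\Big)^2,\qquad m_{st}=\sum_{U\supset\{s,t\}}z_U^2 .
$$

We first group the shocks by cluster. Let

$$
M_{ce}=\sum_{c(s)=c,\;c(t)=e}m_{st},\qquad M_c=\sum_{c(s)=c}m_{ss}.
$$

Cauchy–Schwarz over the shocks $s$ of each cluster, followed by Minkowski's inequality over the shocks $t$ of each cluster, gives

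$$
\Psi\le\sum_e\sum_{t:c(t)=e}\Big(\sum_c\sqrt{M_c\textstyle\sum_{s:c(s)=c}m_{st}}\Big)^2\le\sum_e\Big(\sum_c\sqrt{M_{ce}M_c}\Big)^2 .
$$

It remains to dominate these masses by an embedded design. For a family $\mathcal U$, let $J$ be the union of the supports of $\beta_U$, $U\in\mathcal U$. Then

$$
\sum_{U\in\mathcal U}z_U^2\le\operatorname{Var}\Big(\sum_{i\in J}X_i\Big)\le|J| .
$$

This is Hall's condition. By the max-flow min-cut theorem, there are numbers $f_{iU}\ge0$, vanishing unless $i$ is in the support of $\beta_U$, with $\sum_if_{iU}=z_U^2$ and $\sum_Uf_{iU}\le1$.

For each $i$, each $U$ and each $(s,t)\in U\times U$, add the weight $f_{iU}/(n\ell^2)$ to $\pi_{i,c(s),c(t)}$. Observation $i$ receives total weight at most $1/n$. Put the remainder on $\pi_{icc}$ for some $c\ni i$. The resulting design satisfies $M_{ce}\le n\ell^2p_{ce}$ and $M_c\le n\ell^2p_c$. Hence $\sqrt\Psi\le n\ell^2R_n^*$. Together with (7.7) and Lemma 7.4, this proves the upper bound.

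*The lower bound $R_n^*$.* Take a maximizing design and apply Lemma 7.3 with

$$
a_{ic}=\sqrt{\frac n5}\;\frac{\sum_e\pi_{ice}}{\sqrt{p_c}},\qquad b_{ice}=\sqrt{\frac n5}\;\frac{\pi_{ice}}{\sqrt{p_{ce}}},
$$

where $0/0=0$. By Cauchy–Schwarz, $(\sum_ix_i\pi_{ice})^2\le p_{ce}\sum_ix_i^2\pi_{ice}$. Thus $\|B_x\|_F^2\le\|x\|^2/5$, and similarly $\|a_x\|^2\le\|x\|^2/5$. It follows that $\operatorname{Var}(X)\preceq I_n$. With $\alpha_c$ and $\gamma_e\mp h_e$ as shocks, both laws belong to $\mathcal Q_n$. Finally, $\|B_{\mathbf 1}^\top a_{\mathbf 1}\|=nR_n^*/5$.

*The lower bound $\sqrt{\rho_n}$.* Consider the centered Gaussian laws with covariance matrices

$$
\Sigma_0=\frac12I_n,\qquad\Sigma_1=\frac12\Big(I_n+\frac{A}{2\|A\|_F}\Big).
$$

The eigenvalues $\lambda_j$ of $A/(2\|A\|_F)$ satisfy $\sum_j\lambda_j^2=1/4$. Hence $0\prec\Sigma_1\preceq I_n$, and the Kullback–Leibler divergence is

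$$
\frac12\sum_j\{\lambda_j-\log(1+\lambda_j)\}\le\frac18 .
$$

By Pinsker's inequality, the total variation distance is at most $1/4$. The long run variances differ by $\sqrt{\rho_n}/4$. The testing argument of Lemma 7.3 applies once we know that both laws are in $\mathcal Q_n$.

This is clear for $\Sigma_0$. For $\Sigma_1$ we use a factorization as in Boman, Chen, Parekh and Toledo (2005). Let $N=(A-I_n)/(2\|A\|_F)$ and $v=\sum_{j\ge0}N^j\mathbf 1$, so that $v>0$ and $Nv\le v$ entrywise. Give each edge $\{i,j\}$ an independent standard normal shock, with loading $\sqrt{N_{ij}v_j/v_i}$ on $i$ and $\sqrt{N_{ij}v_i/v_j}$ on $j$. These shocks produce the off-diagonal entries of $2\Sigma_1$, and diagonal entries of at most one. Idiosyncratic shocks supply the rest of the diagonal.

All four laws used above are Gaussian polynomials of degree at most two with covariance at most $I_n$. After $X$ is divided by $q-1$, they belong to $\mathcal P_n(1/2)$. This proves the last statement of the theorem.

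For the remark following Theorem 3.2, a Gaussian vector with $\Sigma\preceq I_n$ has $\operatorname{Var}(Y^\top AY)=2\operatorname{tr}(A\Sigma A\Sigma)\le2n^2\rho_n$. Lemma 7.4 and the pair $\Sigma_0,\Sigma_1$ then show that the Gaussian minimax rate is $\sqrt{\rho_n}$. $\blacksquare$

**Proof of Corollary 4.1:** Fix a design, and put $\tau_i=\sum_{c\ni i}p_c$ and $\bar\pi_{ie}=\sum_c\pi_{ice}$. By subadditivity of the square root and Cauchy–Schwarz,

$$
\sum_c\sqrt{p_{ce}p_c}\le\sum_{i\in e}\sum_{c\ni i}\sqrt{\pi_{ice}p_c}\le\sum_{i\in e}\sqrt{\bar\pi_{ie}\tau_i}\le\Big(n_C\sum_{i\in e}\bar\pi_{ie}\tau_i\Big)^{1/2}.
$$

Squaring and summing over $e$ gives at most

$$
\frac{n_C}{n}\sum_i\tau_i=\frac{n_C}{n}\sum_cn_cp_c\le\frac{n_C^2}{n}.
$$

The second statement follows from Theorem 4.2. $\blacksquare$
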